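# Sharp Approximation Rates and Width-Free Error Bounds for Randomized Neural Networks on Elliptic Interface Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Wu showed that norm-constrained randomized tanh networks of width $M$ approximate Barron functions of order four with mean squared $C^2$ error $\mathcal O(M^{-1})$, apart from a truncation term. Their estimate involves two constants, $C_q$ and $I_q$, that compare the target with the sampling density. We determine how far it can be improved in each dimension $d\ge2$. In the worst case over targets and densities, the exact order is $M^{-1-2/(d+1)}$ if $C_q$ is bounded, and $M^{-1-3/(d+2)}$ if both constants are bounded. For $d\ge3$, up to arbitrarily small losses, their target-dependent density attains the exponent $1+3/d$, and no choice of hidden parameters has a better worst-case exponent. For fixed diffusion coefficients, we also reduce the generalization term in the squared $L^2$ error to $\mathcal O(n^{-1-1/d})$ for $n$ samples, uniformly in the width. Some empirical minimizer attains this order when the width, the parameter range and the coefficient bound are large enough.

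## 1 Introduction

Randomized neural networks (RaNNs) draw their hidden parameters once and fit only the output layer. For a linear interface problem, training is therefore a convex least-squares problem. Hu and Wu [9] analyzed this method with $M$ tanh neurons per subdomain, hidden parameters in $[-q,q]^{d+1}$, a weighted $\ell^1$ bound $C_B$ on the output layer, and about $n$ collocation points. For piecewise Barron solutions of order four, they obtained

$$
\mathbb E\|\hat u-v^*\|_{L^2(\Omega)}^2\lesssim \frac1{q^2}+\frac{I_q}{M}+\frac{C_B^4M\log(C_BM(q+1)n)}{n}\qquad\text{if }C_B\ge C_q. \tag{1.1}
$$

The first two terms bound the squared $C^2$ approximation error. A distinctive feature is that the sampling density is arbitrary and enters only through $C_q$ and $I_q$. Sun and Wang [22] use the same approximation bound for surface equations. With bounded constants, balancing the terms gives the rate $(\log n/n)^{1/2}$. We ask what these hypotheses really imply.

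The term $1/M$ is the Monte Carlo rate, familiar from [2, 7, 17]. Faster rates are known when the neurons are selected, by stratification or by discrepancy methods [11, 13, 14, 19]. For independent neurons, the faster rates known to us use special densities or densities bounded from below [1, 6, 16]. For example, the result of Fu and Wang [6], applied through $B^4\subset H^4$, gives squared $H^2$ error $M^{-4/d}$ up to logarithms, with polynomially growing coefficient bounds. None of these results covers all densities admitted in [9].

For the generalization error, localization and margin arguments give bounds that do not grow with the width, at best of order $n^{-1}$ up to logarithms [21, 24]. Error bounds for interpolation by shallow networks in terms of the fill distance appear in [12]. To pass below $n^{-1}$, we measure residuals in $L^r$ with $r<2$, an idea used for collocation in [4].

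**Contributions.** Let $d\ge2$, and let the target have bounded Barron norm of order four.

- We find the exact worst-case order in $M$ of the squared approximation error, with no logarithmic gap (Theorems 3.1 and 3.2). It is $M^{-1-2/(d+1)}$ when $C_q$ is bounded and $M^{-1-3/(d+2)}$ when $I_q$ is also bounded. The truncation term improves to $q^{-4}$.
- We prove lower bounds for all networks obeying the coefficient constraint, including fully trained ones (Theorem 3.3). For $d\ge3$, they show that the target-dependent density of [9] has the optimal exponent $1+3/d$, up to an arbitrarily small loss. They also show that $q^{-4}$ is optimal up to logarithms.
- We replace the last term of (1.1) by $C_B^2n^{-1-1/d}$. This is the best bound that holds for all widths, ranges and empirical minimizers (Theorems 3.4 and 3.5).

Section 2 fixes the setting. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

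## 2 Preliminaries

### 2.1 Notations

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a bounded domain that is convex or of class $C^2$. Fix $R$ with $\overline\Omega\subset B_{R-1}$, where $B_R$ is the ball of radius $R$ about the origin. We write

$$
p=\frac{2d}{d+1},\qquad \langle\omega\rangle=1+|\omega|,\qquad \widehat V(\xi)=\int V(x)e^{-i\xi\cdot x}dx,\qquad \|V\|_s=\int\langle\xi\rangle^s|\widehat V(\xi)|\,d\xi .
$$

A *target* is a real continuous function $V$ supported in $B_R$ with $\|V\|_3<\infty$. For $s\ge3$, a cutoff shows that every function in the Barron space $B^s$ of a subdomain extends to a target with comparable norm $\|V\|_s$.

For a random variable $Z$, put $\|Z\|_{\mathbb P}=(\mathbb EZ^2)^{1/2}$. Implicit constants may depend on the geometry, the diffusion coefficients, the penalty weights, and fixed exponents and cutoffs. They never depend on $q,M,n,C_B$, the target or the density.

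### 2.2 Elliptic interface problem

Let $\Omega_1\Subset\Omega$ have $C^2$ boundary $\Gamma$ with outer normal $\mathbf n$. Put $\Omega_2=\Omega\setminus\overline{\Omega}_1$ and fix $\beta_1,\beta_2>0$. For $u=(u_1,u_2)$ define

$$
\mathcal R_iu=-\beta_i\Delta u_i\ \ (i=1,2),\quad
\mathcal R_3u=\beta_2\partial_{\mathbf n}u_2-\beta_1\partial_{\mathbf n}u_1,\quad
\mathcal R_4u=u_2-u_1,\quad \mathcal R_5u=u_2
$$

on $\Omega_1,\Omega_2,\Gamma,\Gamma,\partial\Omega$, respectively. Let $P_1,\dots,P_5$ be the uniform distributions on these sets. The interface problem prescribes $\mathcal R_1v^*,\dots,\mathcal R_5v^*$. We assume that $v_i^*=V_i|_{\Omega_i}$ for targets $V_1,V_2$.

### 2.3 RaNN method

For $\theta=(\omega,b)$ put $\phi_\theta(x)=\langle\omega\rangle^{-2}\tanh(\omega\cdot x+b)$. The *budget* of a network $\sum_mc_m\phi_{\theta_m}$ is $\sum_m|c_m|$. Let $q\ge1$, and draw $\theta_1,\dots,\theta_M$ independently from a density $\varpi$ on $Q=[-q,q]^{d+1}$. The class used in [9] is

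$$
\Sigma=\Big\{\sum_{m=1}^Mc_m\phi_{\theta_m}:\ \sum_{m=1}^M|c_m|\le C_B\Big\}.
$$

The hypothesis space $F(\Omega)$ consists of pairs of such networks, one per subdomain. The two densities may differ. With fixed weights $\varrho_i>0$, the loss is

$$
L(u)=\sum_{i=1}^5\varrho_i\|\mathcal R_i(u-v^*)\|_{L^2(P_i)}^2 .
$$

The empirical loss $L^n$ replaces $P_i$ by the empirical measure $P_{i,n}$ of $n_i\asymp n$ independent samples, drawn independently of the neurons. An *estimator* $\hat u$ is any minimizer of $L^n$ over $F(\Omega)$.

Away from zero, $\sigma=\tanh$ has Fourier transform $\widehat\sigma(w)=-i\pi/\sinh(\pi w/2)$. Fix $\rho\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\rho\,\widehat\sigma=(2\pi)^{-d}$, and define

$$
\alpha_V(\omega,b)=\int\widehat V(w\omega)\rho(w)|w|^de^{-iwb}\,dw .
$$

This ridgelet transform [5, 20] is the coefficient function in [9, Theorem 4.3]. The constants of [9, Lemma 4.6] are, up to a dimensional factor in $I_q$,

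$$
C_q=\sup_Qf,\qquad I_q=\int_Q\langle\omega\rangle^2f^2\varpi\,d\theta,\qquad\text{where }f=\frac{\langle\omega\rangle^2|\alpha_V|}{\varpi}.
$$

Here $0/0=0$. Both constants may grow with $q$. For $\|V\|_4<\infty$, they stay bounded for the density $\varpi_*\propto\langle\omega\rangle^3|\alpha_V|$ proposed in [9].

## 3 Main results

### 3.1 Approximation error

One family of conditions covers all cases of interest. Call $(\gamma,\nu)$ *admissible* if $0\le2\gamma\le\nu$, $\nu>0$ and $2\gamma<d-1$. Consider the condition

$$
\sup_Q\langle\omega\rangle^\gamma f\le K,\qquad \int_Q\langle\omega\rangle^\nu f^2\varpi\,d\theta\le K^2, \tag{3.1}
$$

and put

$$
\kappa=1+\frac{\nu+1}{d+\nu-2\gamma}.
$$

**Theorem 3.1.** *Let $(\gamma,\nu)$ be admissible and $s\ge3$. Suppose that a target $V$ with $\|V\|_s<\infty$ and a density $\varpi$ satisfy (3.1), and that $C_B\ge C_q$. Then*

$$
\mathbb E\inf_{u\in\Sigma}\|u-V\|_{C^2(\overline\Omega)}^2\lesssim \|V\|_s^2\,q^{-2(s-2)}+K^2M^{-\kappa}.
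$$

The order $M^{-\kappa}$ is attained, even if only the Laplacian is measured.

**Theorem 3.2.** *Let $(\gamma,\nu)$ be admissible and $s=3+\nu-\gamma$. For all $M\ge1$, $q\ge1$ and $C_B>0$, there are $V\in C_c^\infty(\Omega_1)$ with $\|V\|_s\le C_B$ and a strictly positive density on $Q$ such that (3.1) holds with $K=C_B$, so that $C_q\le C_B$, and*

$$
\mathbb E\inf_{u\in\Sigma}\|\Delta(u-V)\|_{L^2(\Omega_1)}^2\gtrsim C_B^2M^{-\kappa}.
$$

Lemma 4.1 below gives $\int\langle\omega\rangle^3|\alpha_V|\lesssim\|V\|_4$. Hence Theorem 3.1 specializes as follows in the setting of [9].

| Information used | $(\gamma,\nu)$ | Order of $K$ | $\kappa$ |
|---|---|---|---|
| $C_q$ | $(0,1)$ | $C_q+\lVert V\rVert_4$ | $1+2/(d+1)$ |
| $C_q$ and $I_q$ | $(0,2)$ | $C_q+\sqrt{I_q}$ | $1+3/(d+2)$ |
| $\varpi=\varpi_*$, $d\ge4$ | $(1,2)$ | $\lVert V\rVert_4$ | $1+3/d$ |

For $\varpi_*$ and $d=2,3$, taking $\nu=2$ and $\gamma\uparrow(d-1)/2$ gives every exponent below $2$.

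In particular, let $q\ge\sqrt M$. Over all pairs $(V,\varpi)$ with $\|V\|_4\le C_B$ and $C_q\le C_B$, the worst mean squared $C^2$ error has exact order $C_B^2M^{-1-2/(d+1)}$. If $I_q\le C_B^2$ is also required, the exact order is $C_B^2M^{-1-3/(d+2)}$.

The next theorem limits what any density, or any training procedure, can achieve.

**Theorem 3.3.** *Let $s\ge3$, $\varepsilon>0$ and $C_B>0$.*

*(i) For each $M\ge1$ there is $V\in C_c^\infty(\Omega_1)$ with $\|V\|_s\le C_B$ such that*

$$
\|\Delta(u-V)\|_{L^2(\Omega_1)}^2\gtrsim C_B^2M^{-1-(2s-5)/d-\varepsilon}
$$

*for every network $u$ of width $M$ with hidden parameters in $\mathbb R^{d+1}$ and budget at most $C_BM^{1/\varepsilon}$.*

*(ii) For each $q\ge2$ there is $V\in C_c^\infty(\Omega_1)$ with $\|V\|_s\le C_B$ such that*

$$
\|\Delta(u-V)\|_{L^2(\Omega_1)}^2\gtrsim C_B^2(q\log q)^{-2(s-2)}
$$

*for every network $u$ of any width with hidden parameters in $Q$ and budget at most $C_B$.*

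For $s=4$ and $d\ge3$, independent sampling from $\varpi_*$ thus has the same worst-case exponent as full training. Theorems 3.2 and 3.3 also bound the loss $L$ from below, on taking $v^*=(V,0)$.

### 3.2 Total error

**Theorem 3.4.** *For any fixed hidden parameters,*

$$
\mathbb E\sup_{\hat u}\|\hat u-v^*\|_{L^2(\Omega)}^2\lesssim\inf_{u\in F(\Omega)}L(u)+C_B^2n^{-1-1/d},
$$

*where the supremum runs over all estimators. If the hypotheses of Theorem 3.1 hold with $s=4$ on both subdomains, then*

$$
\mathbb E\sup_{\hat u}\|\hat u-v^*\|_{L^2(\Omega)}^2\lesssim\frac{\|V_1\|_4^2+\|V_2\|_4^2}{q^4}+\frac{K^2}{M^{\kappa}}+\frac{C_B^2}{n^{1+1/d}} . \tag{3.2}
$$

With bounded constants and large $q$ and $M$, the rate $(\log n/n)^{1/2}$ therefore becomes $n^{-1-1/d}$ for the same estimator.

**Theorem 3.5.** *There are $c_*,n_0>0$ with the following property. Suppose that $n\ge n_0$, $\|V_i\|_3\le c_*C_B$ for $i=1,2$, and $q\ge n^{15}$. Suppose also that both densities satisfy $M\varpi\ge n^{16(d+1)}$ on $[-n^{15},n^{15}]^{d+1}$. Then, with probability at least $1/2$, some $\hat u\in F(\Omega)$ satisfies*

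$$
L^n(\hat u)=0,\qquad \|\hat u-v^*\|_{L^2(\Omega)}^2\gtrsim C_B^2n^{-1-1/d}.
$$

These hypotheses are compatible with those of (3.2). Take the average of $\varpi_*$ and the uniform density, with $C_B$ a large multiple of $\max_i\|V_i\|_4$ and $M$ large. Hence the last term of (3.2) cannot be lowered.

## 4 Proof of main results

### 4.1 Integral representation

Put $G(\omega)=\int|\widehat V(w\omega)\rho(w)|\,|w|^d\,dw$. Part (i) of the next lemma is essentially contained in [9], while part (ii) gains one power of $q$.

**Lemma 4.1.** *Let $V$ be a target and $s\ge3$.*

*(i) For every $N$,*

$$
|\alpha_V(\theta)|\le G(\omega)\mathbf 1_{\{|b|\le2R|\omega|\}}+C_N\|V\|_{L^1}(1+|\theta|)^{-N}. \tag{4.1}
$$

*Moreover, $\int\langle\omega\rangle^{s-1}|\alpha_V|\,d\theta\lesssim\|V\|_s$.*

*(ii) Let $\mu_q$ be the measure $\langle\omega\rangle^2\operatorname{Re}\alpha_V\,d\theta$ restricted to $\{|\omega|\le q/(2R),\ |b|\le q\}\subset Q$. Then*

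$$
\Big\|V-\int\phi_\theta\,d\mu_q\Big\|_{C^2(\overline\Omega)}\lesssim q^{2-s}\|V\|_s .
$$

*Proof.* Clearly $|\alpha_V|\le G$. Also $\alpha_V(\theta)=\int V(x)\eta(\omega\cdot x+b)\,dx$, where $\eta$ is the Fourier transform of $\rho(w)|w|^d$ and hence a Schwartz function. If $|b|>2R|\omega|$, then $|\omega\cdot x+b|\ge|\theta|/4$ on $B_R$. This proves (4.1). Integrating it gives the moment bound, because $\int\langle\omega\rangle^sG\lesssim\|V\|_s$ and $\|V\|_{L^1}\lesssim\|V\|_s$.

For (ii), note that $w\mapsto\widehat V(w\omega)\rho(w)|w|^d$ is a test function supported away from zero. Therefore

$$
\int\alpha_V(\omega,b)\tanh(\omega\cdot x+b)\,db=\int\widehat V(w\omega)\rho(w)\widehat\sigma(w)|w|^de^{iw\omega\cdot x}\,dw .
$$

Integrate over $|\omega|\le q/(2R)$ and substitute $\xi=w\omega$. The result is obtained from $V$ by the Fourier multiplier

$$
(2\pi)^d\int\mathbf 1_{\{2R|\xi|\le q|w|\}}\rho(w)\widehat\sigma(w)\,dw .
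$$

This multiplier is bounded and equals one for $|\xi|\le cq$, so the $C^2$ error is $\mathcal O(q^{2-s}\|V\|_s)$. By (4.1), discarding $|b|>q$ costs no more. Finally, take real parts. ∎

### 4.2 A one-sided sampling inequality

For a function class $\mathcal G$, let $H(\mathcal G,t)$ be the supremum of its logarithmic $t$-covering numbers in $L^2(P)$ over all finitely supported probability measures $P$. We say that $\mathcal G$ is *$p$-regular* if it is convex, its members are uniformly $\mathcal O(1)$, and $H(\mathcal G,t)\lesssim t^{-p}$ for all $t>0$. Finite sums, bounded multiples and pointwise closure preserve this property.

**Lemma 4.2.** *Let $\psi=\tanh^{(j)}$ with $j\ge0$, and let $c$ be a fixed function with $|c|\le1$. The absolutely convex hulls of both families*

$$
\{x\mapsto c(x)\psi(\omega\cdot x+b)\}_{\theta\in\mathbb R^{d+1}},\qquad \{\theta\mapsto c(\theta)\psi(\omega\cdot x+b)\}_{x\in\mathbb R^d}
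$$

*are $p$-regular, with constants depending only on $d$ and $j$.*

*Proof.* We have $\psi(y)=\psi(-\infty)+\int\psi'(z)\mathbf 1_{\{y\ge z\}}dz$ with $\psi'\in L^1$. Thus the first family lies in a multiple of the closed absolutely convex hull of the functions $c\mathbf 1_S$, where $S$ is a half-space or $\mathbb R^d$. These sets have $\mathcal O(m^d)$ traces on $m$ points. By Lemma A.1, the functions $c\mathbf 1_S$ have $L^2(P)$ covering numbers $\mathcal O(t^{-2d})$.

For the second family, put $S_x=\{(\theta,z):\omega\cdot x+b\ge z\}$. The squared $L^2(P)$ distance between the members indexed by $x$ and $x'$ is at most

$$
\|\psi'\|_{L^1}\,(P\otimes|\psi'|dz)(S_x\triangle S_{x'}).
$$

The sets $S_x$ also have $\mathcal O(m^d)$ traces on $m$ points, since $m$ hyperplanes in $\mathbb R^d$ determine $\mathcal O(m^d)$ sign patterns. The covering numbers are again $\mathcal O(t^{-2d})$. In both cases, Lemma A.2 gives the exponent $4d/(2d+2)=p$. ∎

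The next lemma is a margin bound in the style of [3]. Using [18] avoids a factor $\log n$. We state it for countable classes. In the applications, we use countable dense subclasses and extend the resulting integral inequalities by continuity.

**Lemma 4.3.** *Let $\mathcal G\subset W+\mathcal G_0$ be countable, where $W$ is a linear space and $\mathcal G_0$ is convex. Let $P_n$ be the empirical measure of $n$ independent samples from any distribution $P$. For $t>0$ put*

$$
Z_t=\sup_{g\in\mathcal G}\big[P(g\ge t)-8P_n(g>0)\big]_+,\qquad k(t)=1+\dim W+H(\mathcal G_0,c_1t),
$$

*where $c_1>0$ is an absolute constant. For every $\vartheta\in(0,1)$,*

$$
\|Z_t\|_{\mathbb P}\le C_\vartheta\min\{1,k(t)/n\}^{\vartheta}.
$$

*Proof.* We may assume $k=k(t)\le n$. Put $\bar g=\min\{1,\max\{0,g/t\}\}$. With $c_0$ from Lemma A.3, set $t'=c_0t$ and $c_1=e^{-16}c_0$.

Suppose that the functions $\bar g$ $c_0$-shatter $v\ge2\dim W$ points. Then $\mathcal G$ $t'$-shatters them. By separation, the restriction of the convex set $W+\mathcal G_0$ to these points contains a cube of side $t'$ in $\mathbb R^v$.

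The cube is covered by at most $e^k$ sets, each the product of a ball of radius $t'\sqrt v$ in $W$ and a ball of radius $e^{-16}t'\sqrt v$ in $W^\perp$. In any dimension, a ball of radius $\sqrt v$ has volume at most $e^{\pi v}\int e^{-\pi|z|^2}dz=e^{\pi v}$. Comparing volumes gives $1\le e^{k+2\pi v-8v}$, so $v\le k$.

Thus at most $2k$ points are shattered. By Lemma A.3, on any $2n$ points the functions $\bar g$ have a uniform $1/4$-net of size at most $e^J$, where $J\lesssim k^\vartheta n^{1-\vartheta}$.

Now let $nz\ge8$ and suppose $Z_t>z$. Choose $g$ with

$$
m:=nP(g\ge t)>8nP_n(g>0)+nz .
$$

By Chebyshev's inequality, with probability at least $1/2$ an independent second sample has at least $m/2$ points where $g\ge t$. Take a net element within $1/4$ of $\bar g$ on the double sample, and let $E$ be the set of indices where it exceeds $1/2$. Then $E$ has at least $m/2$ indices in the second sample and at most $m/8$ in the first. Hence $|E|\ge nz/2$, and the second count exceeds the first by at least $3|E|/5$.

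Swap the $n$ pairs of sample points independently at random. For a fixed $E$, Hoeffding's inequality bounds the probability of this imbalance by $e^{-9|E|/50}$. A union bound over the net yields $\mathbb P(Z_t>z)\le2e^{J-9nz/100}$. Integrating gives $\|Z_t\|_{\mathbb P}\lesssim(J+1)/n$. ∎

### 4.3 Approximation error

Let $\mathcal F$ be the absolutely convex hull of the functions $\theta\mapsto D^{\mathbf k}\phi_\theta(x)$, where $x\in\overline\Omega$ and $|\mathbf k|\le2$. It is $p$-regular by Lemma 4.2. Let $C_0$ bound its members. On a shell of parameters, the smoothness of tanh gives more.

**Lemma 4.4.** *Let $\lambda\ge1$, $0<t\le C_0$ and $y=t\lambda^{d/p}$. On the shell $\lambda\le\langle\omega\rangle<2\lambda$, Lemma 4.3 applies to $\mathcal F+\mathbb R$ with*

$$
k(t)\lesssim\lambda^d\min\{y^{-p},y^{-1}\}.
$$

*Proof.* If $y\ge1$, take $W=\mathbb R$ and $\mathcal G_0=\mathcal F$. Then $k(t)\lesssim t^{-p}=\lambda^dy^{-p}$.

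If $y<1$, put $h=y^{1/d}/\lambda$. Expand $D^{\mathbf k}\phi_\theta(x)$ in $x$ to degree $d-1$ about the nearest point of $h\mathbb Z^d$. As functions of $\theta$, the Taylor coefficients and the constants span a space $W$ of dimension $\mathcal O(h^{-d})=\mathcal O(\lambda^d/y)$.

The integral remainder is $(\lambda h)^d=y$ times an average of bounded multiples of the functions

$$
\theta\mapsto\lambda^{-d}\langle\omega\rangle^{-2}\omega^{\mathbf k+\mathbf l}\tanh^{(|\mathbf k|+d)}(\omega\cdot x'+b),\qquad|\mathbf l|=d .
$$

The prefactors are bounded by $2^d$ on the shell. By Lemma 4.2, the remainders lie in $y$ times a $p$-regular class, uniformly in $\lambda$. Their entropy at scale $c_1t$ is $\mathcal O((y/t)^p)=\mathcal O(\lambda^d)$. ∎

*Proof of Theorem 3.1.* By scaling, assume $K=1$. By Lemma 4.1, it suffices to estimate the $C^2$ distance $\mathcal E$ from $\int\phi_\theta\,d\mu_q$ to $\Sigma$.

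**Step 1: duality.** For $g\in\mathcal F$ put $T_g=\max_m|g(\theta_m)|$. The $C^2$ norm is the supremum over absolutely convex combinations of the functionals $u\mapsto D^{\mathbf k}u(x)$, and the coefficient set of $\Sigma$ is compact and convex. The minimax theorem gives

$$
\mathcal E=\sup_{g\in\mathcal F}\Big(\int g\,d\mu_q-C_BT_g\Big)\le\sup_{g\in\mathcal F}\int_Q(|g|-T_g)_+f\varpi\,d\theta . \tag{4.2}
$$

The inequality uses $|\mu_q|\le f\varpi\,d\theta$ and $\int f\varpi\le C_q\le C_B$.

**Step 2: one block.** For integers $i,j\ge0$, put $\lambda=2^j$ and $\tau=2^{-i}\lambda^{-\gamma}$. By (3.1), the blocks

$$
A=\{\theta\in Q:\lambda\le\langle\omega\rangle<2\lambda,\ \tau/2<f\le\tau\}
$$

partition $\{f>0\}$. The number $N$ of sampled parameters in $A$ is binomial, with mean

$$
m\le4M\lambda^{-\nu}\tau^{-2}=4^{i+1}M\lambda^{2\gamma-\nu}. \tag{4.3}
$$

Assume $m>0$. Given $N$, these parameters are independent with law $P=\varpi(\cdot\mid A)$. The functions $\pm g-T_g$ belong to $\mathcal F+\mathbb R$ and are nonpositive at all of them. Therefore

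$$
P(|g|-T_g>t)\le2Z_t\qquad\text{for all }g\in\mathcal F,
$$

where we set $Z_t=1$ if $N=0$. Since $\mathbb E(N+1)^{-2}\le2/m^2$, Lemma 4.3 and Jensen's inequality give $\|Z_t\|_{\mathbb P}\lesssim\min\{1,k(t)/m\}^\vartheta$.

Let $\mathcal E_A$ be the right side of (4.2) with $Q$ replaced by $A$. Put $z=m/\lambda^d$ and $a=1-1/p=(d-1)/(2d)$. For $1/p<\vartheta<1$, Minkowski's inequality and Lemma 4.4 give

$$
\begin{aligned}
\|\mathcal E_A\|_{\mathbb P}
&\lesssim\frac{\tau m}{M}\lambda^{-d/p}\int_0^\infty\min\{1,z^{-1}y^{-p},z^{-1}y^{-1}\}^\vartheta\,dy\\
&\lesssim\frac{\tau m}{M}\lambda^{-d/p}\min\{z^{-1/p},z^{-\vartheta}\}
=\frac{\tau}{M}\lambda^{(d-1)/2}\min\{z^a,z^{1-\vartheta}\}.
\end{aligned}
$$

**Step 3: summation.** Put $d_*=d+\nu-2\gamma$, $\lambda_*=M^{1/d_*}$ and $e_0=(d-1)/2-\gamma>0$. By (4.3), $z\le4^{i+1}(\lambda_*/\lambda)^{d_*}$. Since $1-\vartheta<a<1/2$, the sum over $i$ converges, and

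$$
\|\mathcal E\|_{\mathbb P}\lesssim\frac1M\sum_{\lambda=2^j}\lambda^{e_0}\min\big\{(\lambda_*/\lambda)^{d_*a},(\lambda_*/\lambda)^{d_*(1-\vartheta)}\big\}.
$$

Admissibility gives $d_*a-e_0=\gamma+(\nu-2\gamma)a>0$. Choose $\vartheta$ with $d_*(1-\vartheta)<e_0$. The terms then decay geometrically on both sides of $\lambda_*$. Hence $\|\mathcal E\|_{\mathbb P}\lesssim\lambda_*^{e_0}/M=M^{-\kappa/2}$. ∎

### 4.4 Lower bounds for the approximation error

By scaling, assume $C_B=1$. Fix an axis-parallel cube $U\Subset\Omega_1$ and a real $\chi\in C_c^\infty(\Omega_1)$ equal to one on $U$.

*Proof of Theorem 3.2.* We construct a family of targets that is spread over $\lambda^d$ dimensions, but whose ridgelet transforms have a common majorant of small mass.

**Step 1: the targets.** Let $\lambda=\lceil(K_0M)^{1/d_*}\rceil$, where $d_*=d+\nu-2\gamma$ and $K_0$ is a large constant. The frequencies

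$$
\xi_{l,k}=l\,(1,k/\lambda),\qquad l\in\{\lambda+1,\dots,2\lambda\},\quad k\in\{1,\dots,\lambda\}^{d-1},
$$

are $1$-separated and have length comparable to $\lambda$. Choose $l$ uniformly, choose independent signs $\epsilon_k$, and put

$$
V=A\chi\sum_k\epsilon_k\cos(\xi_{l,k}\cdot x),\qquad A=c\lambda^{1-d-s}.
$$

For small $c$, every such $V$ has $\|V\|_s\le1$.

**Step 2: the density.** For fixed $l$, the frequencies lie in the hyperplane $\xi_1=l$. Their separation and the decay of $\widehat\chi$ give

$$
|\widehat V(\xi)|\lesssim A\sum_\pm(1+|\xi_1\pm l|)^{-2}.
$$

The integral of $(1+|w\omega_1\pm l|)^{-2}$ over $w\in\operatorname{supp}\rho$ is $\mathcal O(1/\lambda)$. Indeed, either $|\omega_1|\gtrsim\lambda$ or the integrand is $\mathcal O(\lambda^{-2})$. Thus $G\lesssim A/\lambda$. For $|\omega|\ge C\lambda$, we also have $G(\omega)\lesssim A\lambda^{d-1}|\omega|^{-N-d}$ for any fixed $N$. By (4.1),

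$$
|\alpha_V|\le\Phi:=CA\Big[\lambda^{-1}(1+|\omega|/\lambda)^{-N}\mathbf 1_{\{|b|\le2R|\omega|\}}+\lambda^{d-1}(1+|\theta|)^{-N}\Big].
$$

The function $\Phi$ is positive and independent of $l$ and the signs. For large $N$ and small $c$,

$$
\int\langle\omega\rangle^j\Phi\,d\theta\le\lambda^{j+1-s},\qquad0\le j\le s-1. \tag{4.4}
$$

On $Q$, define

$$
\varpi=\langle\omega\rangle^{2+\gamma}\Phi+c'\mathbf 1_{[-1,1]^{d+1}}.
$$

The first term has mass at most $\lambda^{2\gamma-\nu}\le1$, so some $c'\ge0$ makes $\varpi$ a density. We have $\langle\omega\rangle^\gamma f\le1$ and

$$
\int_Q\langle\omega\rangle^\nu f^2\varpi\,d\theta\le\int\langle\omega\rangle^{s-1}\Phi\,d\theta\le1 .
$$

Thus (3.1) holds for the whole family.

**Step 3: counting dimensions.** We use an averaging argument of the kind introduced for fixed bases in [2]. The expected number of sampled parameters outside $[-1,1]^{d+1}$ is at most $M\lambda^{2\gamma-\nu}\le\lambda^d/K_0$.

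Fix an integer $j>d+2s$. Let $S\subset L^2(U)$ be spanned by the Laplacians of these neurons and by the piecewise polynomials of degree less than $j$ on a grid of mesh about $\lambda^{-1/2}$. Then

$$
\mathbb E\dim S\le\lambda^d/K_0+C\lambda^{d/2}.
$$

The other neurons have uniformly bounded derivatives of each order. Hence $\operatorname{dist}(\Delta u,S)\lesssim\lambda^{-j/2}$ for all $u\in\Sigma$.

Averaging over $l$ and the signs gives $\mathbb E\|\Delta V\|_{L^2(U)}^2\ge c_2A^2\lambda^{d+3}$. For fixed $\psi\in L^2(U)$, it also gives

$$
\mathbb E|\langle\Delta V,\psi\rangle|^2\lesssim A^2\lambda^3\sum_{l,k}|\widehat\psi(\xi_{l,k})|^2\lesssim A^2\lambda^3\|\psi\|_{L^2}^2 .
$$

The last step holds because the Gram matrix of the functions $\chi e^{i\xi_{l,k}\cdot x}$ has bounded absolute row sums. Since $S$ is independent of $V$, we may sum over an orthonormal basis of $S$. For large $K_0$,

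$$
\mathbb E\operatorname{dist}(\Delta V,S)^2\ge A^2\lambda^3\big(c_2\lambda^d-C\,\mathbb E\dim S\big)\gtrsim\lambda^{5-d-2s}.
$$

This dominates $\lambda^{-j}$, and $d+2s-5=d_*\kappa$. The claimed bound therefore holds on average over the family, and so for one of its members. ∎

*Proof of Theorem 3.3.* **(i)** We test the error against oscillating functions on thin slabs, of which each neuron can affect only a bounded number.

The biases are unrestricted, so we may translate and assume $B_{2r_0}\subset U$ with $r_0\le1$. Fix $\zeta\in C_c^\infty(B_{2r_0})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{r_0}$. Fix a nonzero, nonnegative $W\in C_c^\infty(0,1)$. Put

$$
\delta=c_3M^{-1/d},\qquad \lambda=\delta^{-1-d\varepsilon/(2s-4)},
$$

with $c_3$ small. Call a quantity *negligible* if it is $\mathcal O(\delta^N)$ for every $N$.

Choose unit vectors $e_1,\dots,e_J$ with $J\asymp\delta^{1-d}$ and $|e_k\pm e_{k'}|\ge\delta$ for $k\ne k'$. Put

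$$
V=A\chi\sum_k\cos(\lambda e_k\cdot x),\qquad A=c\lambda^{-s}/J,
$$

so that $\|V\|_s\le1$ for small $c$. For integers $0\le l<r_0/(2\delta)$, define the packets

$$
\psi_{k,l}(x)=\zeta(x)\,W(e_k\cdot x/\delta-l)\,e^{i\lambda e_k\cdot x}.
$$

Their number is comparable to $\delta^{-d}$.

*Transversal ridge functions.* Let $e$ be a unit vector with $|e\pm e_k|\ge\delta$ for both signs, and let $|h|\lesssim1$. We claim that $\langle h(e\cdot x),\psi_{k,l}\rangle$ is negligible. Choose a unit vector $\mathbf t\perp e$ with

$$
\mathbf t\cdot e_k=\tfrac12|e-e_k|\,|e+e_k|\ge\delta/2 .
$$

Along $\mathbf t$, the ridge function is constant and the phase has derivative $\lambda\,\mathbf t\cdot e_k$. The $N$th derivative of the amplitude is $\mathcal O((\mathbf t\cdot e_k/\delta)^N)$. Integration by parts gives $\mathcal O((\lambda\delta)^{-N})$, which proves the claim. The same argument works with $\zeta^2$ in place of $\zeta$.

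Packets with different $k$ therefore have negligible inner products, while distinct packets with the same $k$ have disjoint supports. So their Gram matrix has norm $\mathcal O(\delta)$.

In $\langle\Delta V,\psi_{k,l}\rangle$, all cosines but the $k$th contribute negligibly. So does the part of the $k$th with phase $2\lambda e_k\cdot x$, by integration by parts along $e_k$. What remains is $A\lambda^2/2$ times the integral of the amplitude, in absolute value. Hence

$$
|\langle\Delta V,\psi_{k,l}\rangle|\gtrsim A\lambda^2\delta. \tag{4.5}
$$

*One neuron.* Neurons with $\omega=0$ have zero Laplacian. Otherwise write $\omega\cdot x+b=|\omega|(e\cdot x-z)$. Say that the neuron *meets* $(k,l)$ if, after possibly replacing $(e,z)$ by $(-e,-z)$,

$$
|e-e_k|<\delta\quad\text{and}\quad|z-l\delta|<4\delta .
$$

Each neuron meets $\mathcal O(1)$ packets. For any other packet, $\langle\Delta\phi_\theta,\psi_{k,l}\rangle$ is negligible, uniformly in $\theta$. The transversal case was treated above. In the remaining case, $|e\cdot x-z|\ge\delta$ on the support of the packet. There the derivatives of $\Delta\phi_\theta$ of order $N$ are

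$$
\mathcal O\big(|\omega|^Ne^{-2|\omega|\delta}\big)=\mathcal O(\delta^{-N}),
$$

and we integrate by parts along $e_k$.

*Conclusion.* For small $c_3$, at least half of the packets meet none of the $M$ neurons. The budget is at most $\delta^{-d/\varepsilon}$, so (4.5) holds for these packets with $V-u$ in place of $V$. The bound on the Gram matrix yields

$$
\|\Delta(V-u)\|_{L^2(U)}^2\gtrsim\delta^{-1}\delta^{-d}(A\lambda^2\delta)^2\asymp\lambda^{4-2s}\delta^{d-1}\asymp M^{-1-(2s-5)/d-\varepsilon}.
$$

**(ii)** Put $N=\lceil K_0\log q\rceil$, $\lambda=K_0Nq$ and $V=c\lambda^{-s}\chi\cos(\lambda x_1)$, with $c$ small and $K_0$ large. Let $T$ be $2^{-N}$ times the $N$th forward difference in $x_1$ with step $\pi/\lambda$. Let $U'$ be the half of $U$ with smaller $x_1$.

The total shift is $\pi/(K_0q)$, so $\|Tg\|_{L^2(U')}\le\|g\|_{L^2(U)}$. On $U'$ we have $T\Delta V=\pm\Delta V$. Cauchy's estimate gives $|\tanh^{(N+2)}|\le C^{N+1}N!$ on $\mathbb R$, and hence

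$$
|T\Delta u|\le C2^{-N}(C\pi Nq/\lambda)^N\le C2^{-N}.
$$

Therefore $\|\Delta(V-u)\|_{L^2(U)}\ge c'\lambda^{2-s}-C2^{-N}$. For large $K_0$, the second term is at most half the first, uniformly in $q\ge2$. ∎

### 4.5 Generalization error

Fix $r=(4d-2)/(2d+1)$, so that $1<r<p$. Appendix B proves that every piecewise $H^2$ function $e$ satisfies

$$
\|e\|_{L^2(\Omega)}\lesssim\sum_{i=1}^5\|\mathcal R_ie\|_{L^r(P_i)} . \tag{4.6}
$$

We again assume $C_B=1$.

*Proof of Theorem 3.4.* By Lemma 4.2, the symmetric class $\mathcal G_i=\mathcal R_i(F(\Omega)-F(\Omega))$ is $p$-regular, uniformly in the hidden parameters. For $i=3$, the components of $\mathbf n$ play the role of $c(x)$. Apply Lemma 4.3 to $\mathcal G_i-t$, for every dyadic $t$ below a uniform bound for the class. This gives

$$
P_i(|g|\ge2t)\le8P_{i,n}(|g|>t)+2Z_t,\qquad\|Z_t\|_{\mathbb P}\lesssim\min\{1,t^{-p}/n\}^\vartheta .
$$

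Choose $\vartheta\in(r/p,1)$, multiply by $t^r$ and sum. With $Y_i=\sum_tt^rZ_t$, we obtain

$$
\|g\|_{L^r(P_i)}^r\lesssim\|g\|_{L^r(P_{i,n})}^r+Y_i\quad(g\in\mathcal G_i),\qquad\|Y_i\|_{\mathbb P}\lesssim n^{-r/p}.
$$

Let $u$ minimize $L$ over $F(\Omega)$. Every estimator has $L^n(\hat u)\le L^n(u)$, so $\|\mathcal R_i(\hat u-u)\|_{L^2(P_{i,n})}^2\lesssim L^n(u)$. Applying (4.6) to $\hat u-u$ and to $u-v^*$ gives

$$
\sup_{\hat u}\|\hat u-v^*\|_{L^2(\Omega)}^2\lesssim L(u)+L^n(u)+\sum_iY_i^{2/r}.
$$

Now $\mathbb EL^n(u)=L(u)$ and $\mathbb EY_i^{2/r}\le\|Y_i\|_{\mathbb P}^{2/r}\lesssim n^{-2/p}=n^{-1-1/d}$. This proves the first assertion, and Theorem 3.1 then gives (3.2). ∎

*Proof of Theorem 3.5.* Put $\mathcal N(V)=\int\langle\omega\rangle^2|\alpha_V|\,d\theta$. This seminorm is $\mathcal O(\|V\|_3)$ by Lemma 4.1. For smooth targets and $0<\ell\le1$, we also have

$$
\mathcal N(V)\lesssim\ell^{-(d+5)/2}\big\|(1+\ell|\xi|)^{d+3}\widehat V\big\|_{L^2}. \tag{4.7}
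$$

Indeed, by Plancherel's identity in $b$, the norm on the right controls $\|(1+\ell|\omega|)^{d+3}\alpha_V\|_{L^2}$. Apply the Cauchy–Schwarz inequality on $|b|\le2R|\omega|$, and use (4.1) elsewhere.

**Step 1: a function invisible to the data.** Put $h=n^{-1/d}$, and fix $\psi\in C_c^\infty(B_1)$ with $\Delta\psi(0)=1$. For each sample $x_j\in\operatorname{supp}\chi$, let $\ell_j$ be the largest of $h,h/2,h/4,\dots$ that is at most half the distance to every other sample in $\Omega_1$. Define

$$
z=\chi-\sum_j\Delta\chi(x_j)\,\ell_j^2\,\psi\big((x-x_j)/\ell_j\big).
$$

The bumps have disjoint supports. For large $n$, we have $z\in C_c^\infty(\Omega_1)$ and $\|z\|_{L^2}\gtrsim1$, and $\Delta z$ vanishes at all samples.

The number $N_\ell$ of bumps of radius $\ell$ satisfies $\mathbb EN_\ell\lesssim n^2\ell^d$, since $\ell_j<h$ requires a neighbor within $4\ell_j$. By (4.7), the sum of these bumps has seminorm $\mathcal O((N_\ell/\ell)^{1/2})$. Hence

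$$
\mathbb E\,\mathcal N(z)\lesssim1+\sum_{\ell=2^{-i}h}n\,\ell^{(d-1)/2}\lesssim n^{1/p}.
$$

For small $c$, the function $z_0=cn^{-1/p}z$ has $\mathcal N(z_0)\le1/4$ with probability at least $3/4$.

**Step 2: realization by networks.** Two further events have probability $1-o(1)$.

First, all collocation points are at least $4n^{-3}$ apart, because each $P_i$ gives mass $\mathcal O(\ell)$ to balls of radius $\ell$. Then $\ell_j\ge n^{-3}$, and $\|z_0\|_3\lesssim1+\sum_j\ell_j^{-1}\lesssim n^4$.

Second, partition $[-n^{15},n^{15}]^{d+1}$ into cubes of side $n^{-15}$. Every cube contains a parameter of each subnetwork, since it is missed with probability at most $\exp(-n^{d+1})$.

Assume both events. Given a target $V$, move the mass of $\mu_{n^{15}}$ in each cube to such a parameter. The map $\theta\mapsto\phi_\theta$ is Lipschitz into $C^2(\overline\Omega)$. By Lemma 4.1, we obtain a network with

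$$
\text{budget at most }\mathcal N(V)\quad\text{and}\quad C^2\text{ error }\mathcal O(n^{-15}\|V\|_3). \tag{4.8}
$$

**Step 3: exact interpolation.** Let $\Lambda u$ list the values of the $\mathcal R_iu$ at their collocation points. Any vector $y$ equals $\Lambda(W_1,W_2)$ for targets with $\|W_i\|_3\lesssim n^{10}\|y\|_\infty$. To construct them, place at each of the $\mathcal O(n)$ points a polynomial of degree at most two, multiplied by a cutoff of radius $n^{-3}$.

By (4.8), a pair of networks of budget $\mathcal O(n^{10}\|y\|_\infty)$ fits $y$ up to $\mathcal O(n^{-5}\|y\|_\infty)$. Iterating on the residual and summing gives an exact fit with budget of the same order.

Now apply (4.8) to $V_1+z_0$ and $V_2$. For small $c_*$, the budgets are at most $1/2$, and the $C^2$ errors are $\mathcal O(n^{-11})$. Since $\Lambda(z_0,0)=0$, the data differ from $\Lambda v^*$ by $\mathcal O(n^{-11})$. A correction of budget $\mathcal O(1/n)$ removes this difference.

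The resulting $\hat u\in F(\Omega)$ has $L^n(\hat u)=0$ and $\|\hat u-v^*-z_0\|_{L^\infty(\Omega)}\lesssim1/n$. Since $\|z_0\|_{L^2}\gtrsim n^{-1/p}$ and $1/p\le3/4$, the theorem follows. ∎

## 5 Conclusions

For $d\ge2$ and bounded sampling constants, the hypotheses of Hu and Wu imply more than the Monte Carlo rate. The exact worst-case exponent is $1+2/(d+1)$ or $1+3/(d+2)$, depending on which constants are controlled. No choice of hidden parameters gives a worst-case exponent above $1+3/d$. Uniformly over widths, ranges and minimizers, the exact generalization exponent is $1+1/d$.

Several questions remain open. Our lower bounds in $q$ and $M$ concern the $C^2$ error and the loss, so the $L^2$ error of the estimator may decay faster in these two parameters. For $d=2$, we prove every exponent below $2$ for $\varpi_*$, whereas Theorem 3.3 only excludes exponents above $5/2$. The sizes of $q$ and $M$ in Theorem 3.5 are not optimized, and the dependence on the contrast $\beta_1/\beta_2$ is not tracked.

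## Appendix A. Auxiliary definitions and lemmas

**Lemma A.1** (Packing lemma; [8], [15, Lemma 5.14]). *Suppose that a family of measurable sets has at most $Cm^d$ traces on any $m\ge1$ points. For any probability measure and $0<\delta\le1$, a subfamily whose pairwise symmetric differences have measure at least $\delta$ has at most $C'\delta^{-d}$ members, where $C'=C'(C,d)$.*

The cited statement concerns finite ground sets. It extends to general measures by passing to a large sample.

**Lemma A.2** (Entropy of convex hulls; [23, Theorem 2.6.9]). *Let $P$ be a probability measure. Suppose that a class of functions bounded by one has $L^2(P)$ covering numbers at most $Ct^{-v}$ for $0<t<1$. Then its closed convex hull has logarithmic covering numbers at most $C't^{-2v/(v+2)}$, where $C'=C'(C,v)$.*

A class *$t$-shatters* points $x_1,\dots,x_v$ if there are levels $y_j$ with the following property. For every $J\subset\{1,\dots,v\}$, some member $g$ has $g(x_j)\le y_j$ for $j\in J$ and $g(x_j)\ge y_j+t$ for $j\notin J$.

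**Lemma A.3** (Special case of [18, (1.4)]). *There are absolute constants $c_0,C>0$ with the following property. If a class of $[0,1]$-valued functions on $m$ points $c_0$-shatters at most $v$ points, where $1\le v\le m$, then it has a $1/4$-net in the maximum norm of logarithmic size at most $Cv\log^2(e^2m/v)$.*

## Appendix B. Proof of the estimate (4.6)

Let $\beta=\beta_i$ on $\Omega_i$, and let $z\in H_0^1(\Omega)$ solve $-\nabla\cdot(\beta\nabla z)=e$. The standard regularity estimate for interface problems [10], also used in [9, Appendix B], states that

$$
\|z\|_{H^2(\Omega_1)}+\|z\|_{H^2(\Omega_2)}\lesssim\|e\|_{L^2(\Omega)} .
$$

Both $z$ and $\beta\partial_{\mathbf n}z$ have matching traces on $\Gamma$. Writing $\mathbf n$ also for the outer normal of $\Omega$, Green's formula gives

$$
\|e\|_{L^2(\Omega)}^2=\sum_{i=1}^2\int_{\Omega_i}z\,\mathcal R_ie-\int_\Gamma z\,\mathcal R_3e+\int_\Gamma\beta\partial_{\mathbf n}z\,\mathcal R_4e-\int_{\partial\Omega}\beta_2\partial_{\mathbf n}z\,\mathcal R_5e .
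$$

The conjugate exponent $r'=(4d-2)/(2d-3)$ is finite, and $r'<2(d-1)/(d-2)$ when $d\ge3$. Hence $H^1(\Omega_i)$ embeds into $L^{r'}(\Omega_i)$, and its traces are bounded in $L^{r'}(\partial\Omega_i)$. By Hölder's inequality, the right side is at most

$$
C\|e\|_{L^2(\Omega)}\sum_{i=1}^5\|\mathcal R_ie\|_{L^r(P_i)},
$$

which proves (4.6). ∎
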